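# Generic Absence of Singular Controls in Age-Structured Population Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimal control of a multi-group age-structured population on a finite horizon, with budgetary constraints. Each group has its own age-specific control. The rates and running costs per individual are smooth nonlinear functions of this control and of nonlocal quantities, but do not depend on the local densities. For interaction kernels of finite rank we prove an exclusion principle: if the unit costs of control are generic in $C^\infty$, only a bounded number of cohorts can be on singular arcs simultaneously. The maximum principle then determines the distributed control almost everywhere. For finite control sets and a given bound on the nonlocal quantities, this determinacy holds for an open and dense set of data. Under convexity conditions on the control-dependent aggregates, the boundary control and the terminal cost, we deduce generic existence of optimal solutions with no convexity in the distributed control. This result also covers generic smooth nonseparable kernels. Examples show that the conclusions fail on open sets of costs for age-independent controls and for local nonlinearities.

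**Keywords:** age-structured systems, maximum principle, singular control, bang-bang property, existence without convexity, genericity.

**AMS subject classification:** 49K20, 49J20, 49K30, 92D25.

## 1 Introduction

Age-structured control models are used to plan harvesting [1, 13, 16], vaccination [2, 15] and investment [10]. Their main tool is the maximum principle of Brokate [7] and of Feichtinger, Tragler and Veliov [10], later extended to mixed and state constraints [18, 5].

This principle leaves two questions open. The first is whether an optimal control exists, which [10] has to assume. The second is whether the minimum condition identifies the control, or whether the Hamiltonian has several minimizers on a set of positive measure. We call the latter a *singular regime*. Two examples illustrate these questions. Throughout, $\mathcal D=\partial/\partial t+\partial/\partial a$.

The first example is a vaccination model:
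$$\mathcal DS=-(\mu+p+u)S,\qquad \mathcal DI=pS-(\mu+\gamma)I,\qquad \mathcal DR=uS+\gamma I-\mu R, \tag{1}$$
$$p(t,a)=\int_0^\omega\kappa(t,a,a')I(t,a')\,da',\qquad \int_0^\omega uS\,da\le B(t).$$
If the cost is linear in the vaccination rate $u$, one expects every age to be vaccinated at the full rate or not at all. However, the switching function involves the force of infection and the shadow price of the vaccine. Both are unknown, and the price need not be continuous in time. They could conceivably adjust so that the switching function vanishes on a whole region.

The second example shows that such an adjustment is normal when the control ignores age. Let $T=1$, $\omega=2$, and let $h$ be smooth, supported in $(0,1)$, with integral one. With zero side conditions for $y$, consider
$$\text{minimize}\ \int_0^T\frac{q^2}{2}\,dt+\int_0^T\!\!\int_0^\omega c\,u\,da\,dt,\qquad \mathcal Dy=u\in\{-1,1\},\qquad q(t)=\int_0^\omega h(a-t)\,y\,da. \tag{2}$$
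If $u$ depends only on $t$, then $\dot q=u$. The relaxed solution has a singular arc, and no optimal control exists for any $c(t,a)$ that is small in $C^2$ (Section 7). If $u$ may depend on age, our results show that an optimal control exists for generic smooth $c$.

We treat the following general problem:
$$\begin{aligned}\text{minimize}\quad J={}&\int_0^\omega l(a,y(T,a))\,da+\int_0^TL_0(t,q,v)\,dt\\ &+\int_0^T\!\!\int_0^\omega\sum_{i=1}^m y_i\big[L_i(t,a,p,q,u_i)+c_i(t,a)\cdot u_i\big]\,da\,dt\end{aligned} \tag{3}$$
subject to the equations
$$\mathcal Dy=\sum_i y_i\,f_i(t,a,p,q,u_i),\qquad y(0,a)=y^0(a),\qquad y(t,0)=\varphi(t,q(t),v(t)), \tag{4}$$
$$p(t,a)=\int_0^\omega\kappa(t,a,a')\sum_i y_i(t,a')\,g_i(t,a',u_i(t,a'))\,da', \tag{5}$$
$$q(t)=\int_0^\omega\sum_i y_i\,h_i(t,a,p,u_i)\,da, \tag{6}$$
and the constraints
$$u_i(t,a)\in U_i,\qquad v(t)\in V,\qquad z(t):=\int_0^\omega\sum_i y_i\,k_i(t,a,u_i)\,da\le B(t). \tag{7}$$

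Here $y_i(t,a)$ is the density of the $i$-th group and $u_i$ is the action applied to its members. The functions $f_i,g_i,h_i,k_i,L_i$ are quantities per individual, and $c_i$ is the vector of unit costs of control. Terms not proportional to any density are included by adding a group with $y_i\equiv1$. The essential restriction relative to [10] is that each action affects one group and individuals interact only through $p$ and $q$. The Gurtin–MacCamy model, system (1) and the vintage capital model of [10] have this form.

Our results are as follows.

- For a kernel of finite rank and generic $c\in C^\infty$, no extremal has a singular regime. In fact the singular arcs of all cohorts have finite total length. The same generic set serves for all initial data, birth laws and budgets (Theorem 1).
- For kernels of finite rank, finite control sets and a given bound on $p$ and $q$, singular regimes are absent for an open and dense set of data (Theorem 2).
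- Under Condition C below, which requires no convexity in $u$, an optimal control exists for generic data. The kernel may be a fixed one of finite rank or a generic smooth one (Theorem 3).

The underlying reason is a count. Keeping one cohort indifferent between two actions imposes one equation at each time, and the cohorts share only finitely many adjustable functions of time. The difficulty is that these functions are merely measurable, so the equations cannot be differentiated. Lemma 3 overcomes it.

Earlier results of this kind concern particular models. For harvesting, singular controls have been excluded under explicit hypotheses on the vital rates [1]. The number of harvested or vaccinated ages has been bounded in linear or stationary problems [13, 15, 16]. The existence theorems in [1, 3], and the recent ones in [2, 20], use convexity in the control. Neustadt's theorem [17] dispenses with convexity for ordinary differential equations, but requires linearity in the state. We know of no earlier theorem that excludes singular regimes for a general nonlinear age-structured system.

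Several ideas below have precedents. Jet counting is used in [6, 8] to show that singular arcs of generic ordinary systems have minimal order, although such arcs persist there. Sussmann [19] replaced measurable controls by more regular ones in analytic systems, and Lemma 3 is an infinitesimal $C^\infty$ analogue. The removal of mixed actions by heterogeneity recalls Harsanyi's purification theorem [12]. The count in Section 6.1 is the one behind Hilbert's remark that a general analytic function is not a superposition of analytic functions of fewer variables.

Section 2 gives the suppositions and Section 3 the basic facts about the relaxed problem. The results are stated in Section 4 and proved in Sections 5 and 6. Section 7 contains applications and counterexamples.

## 2 Problem Statement and Suppositions

Let $D=[0,T]\times[0,\omega]$, $y\in\mathbf R^m$, $p\in\mathbf R^n$, $q\in\mathbf R^r$ and $z\in\mathbf R^s$. The kernel $\kappa$ is matrix-valued, and the inequality in (7) is componentwise. "Smooth" means $C^\infty$. The unit costs $c=(c_1,\dots,c_m)$ range over the Fréchet space $\mathcal C$ of smooth functions on $D$. The *cohort* $b$ is the characteristic line $t-a=b$.

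A *relaxed control* $(\nu,v)$ consists of measurable families $\nu_i(t,a)$ of probability measures on $U_i$ and a measurable $v:[0,T]\to V$. In (3)–(7) every function of $u_i$ is then replaced by its mean, written $f_i(t,a,p,q,\nu_i)$, etc. The control is *ordinary* if all $\nu_i$ are Dirac measures almost everywhere. It is *admissible* if $z\le B$. Solutions are bounded measurable functions, and (4) is understood in integral form along almost every cohort.

**Standing Suppositions.**

**(S1)** The functions $f_i,g_i,h_i,k_i,L_i$ ($1\le i\le m$) and $\kappa$ are smooth on the respective Euclidean spaces. The functions $l,L_0,\varphi$ are continuous, together with their derivatives of order at most two in $y$ and $q$. The functions $y^0$ and $B$ are bounded and measurable, and every component of $B$ is at least some $B_0>0$. The set $V$ is compact.

**(S2)** Each $U_i$ is a compact subset of a Euclidean space. It is the union of the images of countably many smooth maps $\chi$, each defined on a Euclidean space and called a *chart*. There is a point $u_i^0\in U_i$ with $k_i(t,a,u_i^0)\equiv0$. We include the constant map $u_i^0$ among the charts.

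**(S3)** There is a number $M$ such that, for every relaxed control, (4)–(6) has a solution on $D$ with $|y|\le M$. Moreover, $y_i\ge0$ whenever $U_i$ has more than one point.

Finite sets, polytopes and all compact semialgebraic sets have charts as in (S2). Changing $\nu_i$ where $y_i=0$ has no effect, so we always take $\nu_i=\delta_{u_i^0}$ there.

We say that $\kappa$ has *finite rank* $\rho$ if
$$\kappa(t,a,a')=\Gamma(t,a)\,\Gamma'(t,a'),$$
where $\Gamma$ and $\Gamma'$ are smooth matrices with $\rho$ columns and $\rho$ rows, respectively. Polynomial kernels have finite rank. If $p$ is absent, $\rho=0$.

The next condition is used only for existence.

**Condition C.** There is a splitting $q=(q^1,q^2)$, $h_i=(h_i^1,h_i^2)$, such that $g_i$ and $h_i^1$ do not depend on $u_i$, while $f_i$ and $L_i$ ($1\le i\le m$) do not depend on $q^2$. The set $V$ is convex, $\varphi$ is affine and $L_0$ is convex in $(q^2,v)$, and $l$ is convex in $y$.

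Condition C allows arbitrary nonlinear dependence of $f_i$ and $L_i$ on $(p,q^1,u_i)$.

Given a relaxed control, its solution, and row-vector functions $\xi(t,a)$, $\eta(t,a)$, $\zeta(t)$, $\lambda(t)$, define the Hamiltonian of the $i$-th group by
$$H_i(t,a,u)=L_i+c_i\cdot u+\xi f_i+\Big(\int_0^\omega\eta(t,a')\kappa(t,a',a)\,da'\Big)g_i+\zeta h_i+\lambda k_i. \tag{8}$$
The data on the right are evaluated at $(t,a,p(t,a),q(t),u)$.

**Definition 1.** An *extremal* is a relaxed control with its solution and with bounded measurable $\xi,\eta,\zeta,\lambda$, such that $\xi$ is Lipschitz along almost every cohort and, for all $i$ and almost everywhere,
$$-\mathcal D\xi_i=H_i(t,a,\nu_i), \tag{9}$$
$$H_i(t,a,\nu_i)=\min_{u\in U_i}H_i(t,a,u)\ \text{ if }y_i\ne0,\qquad \nu_i=\delta_{u_i^0}\ \text{ if }y_i=0. \tag{10}$$
A point $(t,a)$ is a *tie* if, for some $i$ with $y_i(t,a)\neq0$, the minimum in (10) is attained at more than one point. The extremal is *regular* if the ties form a null set.

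The control of a regular extremal is ordinary and is determined by the Hamiltonians. We have omitted the equations for $\eta,\zeta,\lambda$ and the side conditions for $\xi$. This enlarges the class of extremals and so strengthens Theorems 1 and 2.

## 3 Basic Properties of the Relaxed Problem

Let $\hat J$ be the infimum of $J$ over admissible relaxed controls. Such controls exist, since $u=u^0$ is admissible. The constants in this section are uniform for bounded $\kappa$ and $c$, as long as (S3) holds with the same $M$.

**Lemma 1.** *(a) Consider relaxed controls $(\nu,v)$ and $(\bar\nu,v)$, used with kernels $\kappa$ and $\bar\kappa$. With $\|\cdot\|$ the total variation norm, put*
$$\delta(t)=\|\kappa-\bar\kappa\|_\infty+\sum_i\int_0^\omega\|\nu_i-\bar\nu_i\|\,da.$$
*Then $|J-\bar J|\le C\int_0^T\delta$ and*
$$\|(y-\bar y)(t,\cdot)\|_{L_1}\le C\int_0^t\delta,\qquad \|(p-\bar p)(t,\cdot)\|_\infty+|q-\bar q|(t)+|z-\bar z|(t)\le C\Big(\delta(t)+\int_0^t\delta\Big).$$

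*(b) There is a number $\Lambda$ such that every relaxed control satisfies*
$$J+\Lambda\int_0^Te(t)\,dt\ge\hat J,\qquad e:=\sum_j(z_j-B_j)_+. \tag{11}$$

**Proof.** (a) Let $\Delta(t)=\|(y-\bar y)(t,\cdot)\|_{L_1}$. Equations (5), (6) and (7), in this order, bound the differences of $p$, $q$ and $z$ by $C(\Delta+\delta)$. Integration of (4) along the cohorts gives $\Delta(t)\le C\int_0^t(\Delta+\delta)$. Gronwall's inequality yields all the estimates. The same argument shows that solutions are unique.

(b) For measurable $\beta:[0,T]\to[0,1]$ put $\nu_i^\beta=(1-\beta)\nu_i+\beta\delta_{u_i^0}$. By (a) and (S2),
$$z_j^\beta(t)\le(1-\beta(t))\Big(B_j(t)+e(t)+C_1\int_0^t\beta\Big).$$
Let $\beta$ solve the Volterra equation
$$\beta(t)=\min\Big\{1,\ B_0^{-1}\Big(e(t)+C_1\int_0^t\beta\Big)\Big\}.$$
Where $\beta=1$ we have $z^\beta=0$. Elsewhere $z_j^\beta\le(1-\beta)(1+\beta)B_j\le B_j$. Hence $(\nu^\beta,v)$ is admissible. Gronwall's inequality gives $\int\beta\le C\int e$, and (11) follows from (a). Q.E.D.

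We shall use the following special case of [10, Proposition 2 and Theorem 2]. Consider the minimization of $\int l\,da+\iint L\,da\,dt$ subject to
$$\mathcal Dy=f,\qquad p=\int_0^\omega g(t,a,a',y(t,a'),u(t,a'))\,da',\qquad q=\int_0^\omega h\,da,$$
with $y(0,\cdot)=y^0$ and $y(t,0)=\varphi(t,q)$. Here $L$ and $f$ depend on $(t,a,y,p,q,u)$, $h$ depends on $(t,a,y,p,u)$, and $u$ ranges over a compact subset of a Euclidean space. The data are measurable in $t,a,a'$, continuous in the other variables and locally bounded. Their derivatives in $(y,p,q)$ are locally Lipschitz, uniformly in the remaining variables. Put
$$\mathcal H=L+\xi f+\int_0^\omega\eta(t,a')g(t,a',a,y,u)\,da'+\zeta h.$$
Then, along any bounded optimal solution, the system
$$-\mathcal D\xi=\nabla_y\mathcal H,\qquad \eta=\nabla_p\mathcal H,\qquad \zeta=\xi(t,0)\nabla_q\varphi+\int_0^\omega\nabla_q\mathcal H\,da, \tag{12}$$
with $\xi(T,a)=\nabla_yl$ and $\xi(t,\omega)=0$, has a bounded solution, and the optimal control minimizes $\mathcal H$ almost everywhere.

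**Proposition 1.** *Every optimal relaxed control belongs to an extremal. If there are no budgetary constraints, so does every control that is optimal among ordinary controls.*

**Proof.** The second claim is the quoted theorem, with $v$ frozen.

For the first, let $(\nu,v)$ be optimal and freeze $v$. Take as new controls the measurable pairs $(\alpha_i,u_i):D\to[0,1]\times U_i$, acting through the measures $(1-\alpha_i)\nu_i+\alpha_i\delta_{u_i}$. They form a complete metric space with the $L_1$ distance. Choose smooth $\psi_\varepsilon$ with $x_+\le\psi_\varepsilon(x)\le x_++\varepsilon$ and $0\le\psi'_\varepsilon\le1$. By Lemma 1, the functional
$$J_\varepsilon=J+\Lambda\sum_j\int_0^T\psi_\varepsilon(z_j-B_j)\,dt$$
is continuous, and its value at $(0,u^0)$ is within $C\varepsilon$ of its infimum. Ekeland's principle [9] gives a control $(\alpha^\varepsilon,u^\varepsilon)$ with $\|\alpha^\varepsilon\|_{L_1}\le C\sqrt\varepsilon$ that minimizes $J_\varepsilon$ plus $\sqrt\varepsilon$ times the distance to itself.

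The quoted theorem applies to this problem, with $z$ appended to $q$. The multiplier $\lambda^\varepsilon$ of $z$ has components $\Lambda\psi_\varepsilon'\in[0,\Lambda]$. We obtain
$$-\mathcal D\xi_i^\varepsilon=H_i^\varepsilon(\nu_i^\varepsilon),\qquad y_i^\varepsilon\big[H_i^\varepsilon(u)-H_i^\varepsilon(\nu_i^\varepsilon)\big]\ge-C\sqrt\varepsilon\quad(u\in U_i). \tag{13}$$
Let $X(t)$ be the essential supremum of $|\xi^\varepsilon|$ on $[t,T]\times[0,\omega]$. By (12), first $|\zeta^\varepsilon(t)|$ and then $|\eta^\varepsilon(t,a)|$ are bounded by $C(1+X(t))$. Thus $X(t)\le C+C\int_t^TX$, and all multipliers are bounded uniformly in $\varepsilon$.

Take weak-* limits of the multipliers along a sequence $\varepsilon\to0$. The expressions in (13) are affine in the multipliers. By Lemma 1 their coefficients are bounded and converge in $L_1$. Hence (9) holds in the sense of distributions, so $\xi$ has a representative that is Lipschitz along almost every cohort. Passing to the limit in the inequality for a countable dense set of $u$, and using (S3), gives (10). Q.E.D.

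To a relaxed control we associate the measures $\mu_i=y_i\nu_i$. They lie in a bounded subset of the dual of $L_1(D;C(U_i))$, on which we use the metrizable weak-* topology. Let $\mathcal S(\kappa,c)$ be the set of all $\mu=(\mu_1,\dots,\mu_m)$ that come from optimal relaxed controls.

**Lemma 2.** *Let Condition C hold. Then $\mathcal S(\kappa,c)$ is nonempty. Suppose that $(\kappa^N,c^N)\to(\kappa,c)$ uniformly, that (S3) holds for all these kernels with the same $M$, and that $\mu^N\in\mathcal S(\kappa^N,c^N)$. Then a subsequence of $\mu^N$ converges to an element of $\mathcal S(\kappa,c)$.*

**Proof.** First take any admissible relaxed controls for the data $(\kappa^N,c^N)$, with costs $J^N$. Pass to a subsequence realizing $\liminf J^N$, along which $\mu^N$, $v^N$, $\mathcal Dy^N$ and $y^N(\cdot,0)$ converge weak-*. By integration along the cohorts, $y^N(t,\cdot)\to y(t,\cdot)$ weak-* for *every* $t$, where $y$ solves the transport equation with the limit data. The limit of $\mu_i^N$ has mass $y_i$, and so equals $y_i\nu_i$ for some $\nu_i$.

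Since $g_i$ and $h_i^1$ do not involve the control, $p^N$ and then $q^{1,N}$ converge pointwise and boundedly. Their limits are given by (5) and (6). Consequently $f_i,h_i,L_i$, evaluated at $(p^N,q^{1,N})$, converge in $L_1(D;C(U_i))$. It follows that $\mathcal Dy^N$, $q^{2,N}$ and $z^N$ converge weak-* to the expressions generated by $\nu$, and that the double integral in (3) converges. The boundary condition passes to the limit because $\varphi$ is affine in $(q^2,v)$. The other two terms of (3) are lower semicontinuous by convexity. Thus $(\nu,v)$ is admissible and $J\le\liminf J^N$.

With constant data this proves existence. For the second claim it remains to show that $\limsup\hat J(\kappa^N,c^N)\le\hat J(\kappa,c)$. Use an optimal control for $(\kappa,c)$ with the data $(\kappa^N,c^N)$. By Lemma 1(a), its cost tends to $\hat J(\kappa,c)$ and its violation $e$ tends to zero. Now apply (11). Q.E.D.

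## 4 The Main Results

Our central result is the following.

**Theorem 1 (Exclusion principle).** *Let $\kappa$ have finite rank $\rho$, and put $d=2\rho+2r+s$. There is a dense $G_\delta$ set $\mathcal C_0\subset\mathcal C$, independent of $l,L_0,\varphi,y^0,B$ and $V$, with the following properties.*

*(i) For every $c\in\mathcal C$, we have $c+\theta\in\mathcal C_0$ for Lebesgue almost every polynomial $\theta(t,a)$ of degree at most $(d+1)(m+2)$.*

*(ii) If $c\in\mathcal C_0$, every extremal is regular. More precisely,*
$$\sum_b\operatorname{meas}\{t:\ (t,t-b)\text{ is a tie}\}\le d\,T, \tag{14}$$
*where the sum is over all cohorts along which $\xi$ is Lipschitz and (9), (10) hold for almost every $t$.*

The sum in (14) ranges over a continuum of cohorts, so only countably many of them can have ties of positive length. By (i), the conclusion is typical in the sense of measure as well as category, and is reached by polynomial perturbations of fixed degree.

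For finite control sets, regularity is also stable. Fix the dimensions and the rank $\rho$, absorb $c$ into the $L_i$, and regard $u$ as an index. The data then form a finite list
$$\Phi=(f_i,g_i,h_i,k_i,L_i,\Gamma,\Gamma')$$
of smooth functions. Give the space of these lists the topology of locally uniform convergence of all derivatives. Supposition (S3) is not needed in the next theorem.

**Theorem 2.** *Let all $U_i$ be finite and let $R>0$. There is an open and dense set of data $\Phi$ for which every extremal with $|p|\le R$ and $|q|\le R$ is regular.*

For existence, let $\mathcal K$ be either

- a set consisting of one kernel of finite rank, or
- an open set of kernels in $C^\infty(D\times[0,\omega])$, for all of which (S3) holds with the same $M$.

**Theorem 3.** *Let Condition C hold. For all $(\kappa,c)$ in a dense $G_\delta$ subset of $\mathcal K\times\mathcal C$ the following is true.*

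*(i) Problem (3)–(7) has an optimal ordinary control, and every optimal relaxed control is ordinary.*

*(ii) Suppose that the first coordinate equals $1$ on each $U_i$, so that $c_i$ includes an additive cost per individual. Then the optimal $\hat y$ and $\hat u$ are unique, and every minimizing sequence of admissible ordinary controls satisfies*
$$\sum_i\iint_D y_i^N\,|u_i^N-\hat u_i|\,da\,dt\to0.$$

*If $\kappa$ has finite rank, (i) holds for every $c\in\mathcal C_0$.*

**Corollary 1 (Bang-bang property).** *Let the $U_i$ be convex polytopes and let the data be affine in $u_i$. Suppose that $\kappa$ has finite rank and $c\in\mathcal C_0$, or that Condition C holds and $(\kappa,c)$ is as in Theorem 3. Then, for every optimal control, $u_i(t,a)$ is a vertex of $U_i$ almost everywhere on $\{y_i\ne0\}$.*

**Proof.** A relaxed control has the same effect as its barycenter. An optimal control can therefore be represented by an optimal relaxed control supported on the vertices. The latter is ordinary, by Proposition 1 and Theorem 1, or by Theorem 3. Q.E.D.

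**Remark 1.** These results concern the distributed control. They do not exclude singular boundary controls, and they do not bound the number of switchings. We do not know whether perturbing $c$ alone suffices for every fixed smooth kernel of infinite rank.

## 5 Proof of the Exclusion Principle

A smooth function is *flat* at a point if it vanishes there with all its derivatives. The next lemma lets us differentiate a constraint arbitrarily often, even when the input is only measurable. It requires no rank condition.

**Lemma 3.** *Let $F$ and $G$ be smooth maps between Euclidean spaces. Let $x$ be Lipschitz on an interval, and let $w$ be measurable on a measurable subset $E$ of this interval. Suppose that*
$$\dot x=F(x,w),\qquad G(x,w)=0\qquad\text{on }E.$$
*Then, for almost every $t\in E$, there are smooth functions $\tilde x,\tilde w$ near $t$ such that*
$$(\tilde x,\tilde w)(t)=(x,w)(t),\qquad \dot{\tilde x}=F(\tilde x,\tilde w),\qquad G(\tilde x,\tilde w)\text{ is flat at }t.$$

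Explicit dependence on time is covered by adjoining $t$ to $x$.

**Proof.** By exhaustion, it suffices to show that each subset of $E$ of positive measure contains a subset of positive measure on which the conclusion holds. We may therefore assume that $E$ is bounded, and shrink it finitely many times to subsets of positive measure. Put $Z=(x,w)$.

*Step 1: a minimal manifold.* Choose a smooth embedded submanifold $\mathcal M$ of the smallest dimension $N$ for which $Z^{-1}(\mathcal M)$ has positive measure. Shrink $E$ so that $Z(E)\subset\mathcal M$. This manifold has the following property.

(∗) *If $\psi$ is smooth on an open subset of $\mathcal M$, then $\psi$ is flat at $Z(t)$ for almost every $t\in E$ with $\psi(Z(t))=0$.*

Indeed, in local coordinates each zero of $\psi$ that is not flat belongs to one of the sets $\{\partial^\alpha\psi=0,\ \nabla\partial^\alpha\psi\ne0\}$. These are countably many submanifolds of dimension $N-1$. By minimality their preimages under $Z$ are null.

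Shrink $E$ so that the differential of $x|_{\mathcal M}$ has the same rank $k$ at all points of $Z(E)$. Renumber the components of $x$ and shrink $E$ again. We may then suppose that $Z(E)$ lies in one bounded open coordinate box of $\mathcal M$, with coordinates $(X,Y)$, where $X=(x_1,\dots,x_k)$. On this box write $x=\Psi(X,Y)$. The rank condition gives $\partial_Y\Psi=0$ on $Z(E)$. By (∗) we may assume that $\partial_Y\Psi$ is flat there. Note that $X(t)$ is Lipschitz, whereas $Y(t)$ is only measurable.

*Step 2: a chain rule.* We claim that
$$\dot x(t)=\partial_X\Psi(X(t),Y(t))\,\dot X(t)\qquad\text{for a.e. }t\in E. \tag{15}$$
Partition the $(t,Y)$-space into cubes of side $\delta=2^{-j}$. At most $C\delta^{-N-1}$ of them meet the graph of $Y$. Call a cube light if the set of $t\in E$ for which $(t,Y(t))$ lies in it has measure less than $\delta^{N+2}$. The times in light cubes have total measure at most $C\delta$. By the Borel–Cantelli lemma, almost every $t$ is in a light cube for only finitely many $j$. For such $t$ and large $j$ there is $t_j\in E$ with
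$$\delta^{N+2}/3\le|t_j-t|\le\delta,\qquad |Y(t_j)-Y(t)|\le C\delta.$$
Flatness of $\partial_Y\Psi$ gives
$$\Psi(X(t),Y(t_j))-\Psi(X(t),Y(t))=O(\delta^{N+3})=o(|t_j-t|).$$
On the other hand,
$$\Psi(X(t_j),Y(t_j))-\Psi(X(t),Y(t_j))=\big(\partial_X\Psi(X(t),Y(t))\dot X(t)+o(1)\big)(t_j-t).$$
Adding these relations and dividing by $t_j-t$ proves (15).

*Step 3: the smooth curve.* Let $F^X=(F_1,\dots,F_k)$. By (15) and (∗), the functions $F-\partial_X\Psi\,F^X$ and $G$, restricted to $\mathcal M$, are flat at $Z(t)$ for almost every $t\in E$. Fix such a $t$. Let $(\bar x,\tilde w)$ be the curve in $\mathcal M$ through $Z(t)$ defined by $\dot X=F^X$, $\dot Y=0$. Then $\dot{\bar x}-F(\bar x,\tilde w)$ and $G(\bar x,\tilde w)$ are flat at $t$.

Let $\tilde x$ solve $\dot{\tilde x}=F(\tilde x,\tilde w)$ with $\tilde x(t)=x(t)$. Successive differentiation shows that $\tilde x$ and $\bar x$ have the same Taylor series at $t$. Hence $G(\tilde x,\tilde w)$ is flat at $t$. Q.E.D.

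We now consider arbitrary smooth functions $A_i(t,a,\xi,w,u)$, $i=1,\dots,m$, with $\xi\in\mathbf R^m$ and $w\in\mathbf R^d$. Put
$$A_i^c=A_i+c_i(t,a)\cdot u.$$
Call $u\in U_i$ a *critical point* of a function $A$ if $u=\chi(\pi)$ and $\nabla(A\circ\chi)(\pi)=0$ for some chart $\chi$ and some $\pi$. Every minimizer over $U_i$ is a critical point, and so is $u_i^0$.

Let $w:[0,T]\to\mathbf R^d$ be measurable, and let $\xi^b(t)$ be Lipschitz on the part of the cohort $b$ that lies in $D$. Denote by $E_b$ the set of times $t$ such that

- for every $i$, the function $A_i^c(t,t-b,\xi^b(t),w(t),\cdot)$ takes the value $-\dot\xi_i^b(t)$ at a critical point, and
- for some $i$, it takes this value at two different critical points.

These conditions define a $\sigma$-compact set of values of $(t,\xi^b,\dot\xi^b,w)$, so $E_b$ is measurable.

**Proposition 2.** *There is a dense $G_\delta$ set $\mathcal C_0\subset\mathcal C$, with property (i) of Theorem 1, such that the following holds for $c\in\mathcal C_0$. For every measurable $w$, all distinct $b_0,\dots,b_d$ and all Lipschitz $\xi^{b_0},\dots,\xi^{b_d}$, the set $E_{b_0}\cap\dots\cap E_{b_d}$ is null.*

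**Proof.** Put $K=(d+1)(m+1)+1$, and extend $c$ smoothly to the plane.

*Step 1: reduction to finitely many equations.* A *pattern* specifies, for each $j=0,\dots,d$, charts $\chi_{ji}$ of $U_i$ ($i=1,\dots,m$), an index $i_j$, and one more chart $\chi_j'$ of $U_{i_j}$. There are countably many patterns. For a fixed pattern, collect the chart parameters $\pi_{ji}$ and $\pi'_j$ in a vector $\pi$, and set
$$A_{ji}=A_i^c(t,t-b_j,\xi^j,w,\chi_{ji}(\pi_{ji})),\qquad A_j'=A_{i_j}^c(t,t-b_j,\xi^j,w,\chi_j'(\pi_j')).$$
Consider the control system
$$-\dot\xi_i^j=A_{ji},\qquad j=0,\dots,d,\quad i=1,\dots,m, \tag{16}$$
with inputs $(w,\pi)$ and with the two families of outputs
$$\sigma_j=A_{ji_j}-A_j', \tag{17}$$
$$\nabla_{\pi_{ji}}A_{ji},\qquad\nabla_{\pi'_j}A'_j. \tag{18}$$

Let $Z$ be the list consisting of a time $t_0$, the numbers $b_j$, the values $\xi^j(t_0)$, and the derivatives of $w$ and $\pi$ at $t_0$ of orders $0,\dots,K$. Let $\mathcal O$ be the open set of those $Z$ for which the $b_j$ are distinct and
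$$\Delta_j:=\chi_{ji_j}(\pi_{ji_j}(t_0))-\chi'_j(\pi'_j(t_0))\ne0\qquad\text{for all }j.$$
For smooth inputs, the derivatives of orders $0,\dots,K$ of the outputs at $t_0$ are smooth functions of $Z$. Denote them by
$$P(c,Z)\in\mathbf R^{(d+1)(K+1)}$$
for (17), and by $Q(c,Z)$ for (18). They involve $c$ only through finitely many derivatives at the points $(t_0,t_0-b_j)$.

Define $\mathcal C_0$ as the set of $c$ for which, whatever the pattern, the equations $P=0$, $Q=0$ have no solution $Z\in\mathcal O$ with all $(t_0,t_0-b_j)\in D$. These $Z$ form a $\sigma$-compact set, so $\mathcal C_0$ is a $G_\delta$ set.

Suppose that $\bigcap_jE_{b_j}$ has positive measure. On a subset of positive measure, one pattern represents all the critical points involved. The parameters $\pi(t)$ can be chosen measurably, since they are subject to a $\sigma$-compact relation. On this subset (16) holds, the outputs vanish and all $\Delta_j\ne0$. Lemma 3 then supplies a solution of $P=Q=0$, so $c\notin\mathcal C_0$. It remains to prove property (i), which also implies density.

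*Step 2: the costs act surjectively on $P$.* Let $\Theta\subset\mathcal C$ be the space of polynomials of degree at most $K+d=(d+1)(m+2)$. We show that $\theta\mapsto P(c+\theta,Z)$ is a submersion on $\Theta$ for each $Z\in\mathcal O$.

Fix $j$ and $0\le k\le K$. Vary only the component $\theta_{i_j}$, in the direction
$$(t-t_0)^k\,\Delta_j\prod_{j'\ne j}\frac{t-a-b_{j'}}{b_j-b_{j'}}.$$
This variation vanishes along all the other cohorts. By (16), the variation of $\xi^j$ is $O(|t-t_0|^{k+1})$. The variation of $\sigma_j$ is therefore
$$|\Delta_j|^2(t-t_0)^k+O(|t-t_0|^{k+1}).$$
These directions give a triangular matrix with nonzero diagonal, as required.

By the parametric transversality theorem [11], for almost every $\theta\in\Theta$ the derivative $\partial_ZP(c+\theta,Z)$ is surjective at every zero $Z\in\mathcal O$ of $P(c+\theta,\cdot)$. This holds simultaneously for all patterns.

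*Step 3: $\partial_ZP$ is not surjective where $Q=0$.* Realize $Z$ by polynomial inputs and vary the input $\pi$. In the linearization of (16) and (17), the variation of $\pi$ is multiplied by the gradients (18). If $Q=0$, these are $O(|t-t_0|^{K+1})$. The variations of all $\xi^j$ and $\sigma_j$ are then $O(|t-t_0|^{K+1})$ as well. Thus the columns of $\partial_ZP$ that correspond to $\pi$ and its derivatives vanish.

The remaining columns correspond to $t_0$, the $b_j$, the $\xi^j(t_0)$ and the derivatives of $w$. Their number is
$$1+(d+1)+m(d+1)+d(K+1)=K+d(K+1)<(d+1)(K+1).$$
So $\partial_ZP$ is not surjective. Together with Step 2, this shows that $c+\theta\in\mathcal C_0$ for almost every $\theta$. Q.E.D.

**Remark 2.** The number $d+1$ in Proposition 2 cannot be lowered. Take $m=1$, $U_1=\{0,1\}$ and $A_1=(w_1+w_2a+\dots+w_da^{d-1})u$. For any $c$, interpolation gives a function $w$ that keeps any $d$ given cohorts indifferent throughout their common lifetime.

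**Proof of Theorem 1.** For an extremal put
$$\bar p(t)=\int_0^\omega\Gamma'(t,a)\sum_iy_i\,g_i(t,a,\nu_i)\,da,\qquad \bar\eta(t)=\int_0^\omega\eta(t,a)\Gamma(t,a)\,da,$$
and $w=(\bar p,q,\bar\eta,\zeta,\lambda)\in\mathbf R^d$. Then $p=\Gamma\bar p$. Moreover, $H_i=A_i^c(t,a,\xi(t,a),w(t),u)$, where
$$A_i=L_i(t,a,\Gamma\bar p,q,u)+\xi f_i(t,a,\Gamma\bar p,q,u)+\bar\eta\,\Gamma'g_i(t,a,u)+\zeta h_i(t,a,\Gamma\bar p,u)+\lambda k_i(t,a,u). \tag{19}$$
These smooth functions do not involve $l,L_0,\varphi,y^0,B$ or $V$. Take $\mathcal C_0$ from Proposition 2.

By (9) and (10), $-\mathcal D\xi_i$ is the value of $H_i$ at a minimizer or at $u_i^0$. Hence almost every tie on a cohort $b$ occurring in (14) belongs to $E_b$. By Proposition 2, the indicator functions of any finitely many of the sets $E_b$ have sum at most $d$ almost everywhere. Integration gives (14).

The set of ties is measurable, and by (14) it meets almost every cohort in a null set. By Fubini's theorem it is null. Q.E.D.

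## 6 Stability and Existence

### 6.1 An open and dense set of data

The conditions defining $\mathcal C_0$ involve several cohorts, which may approach one another, so they need not be open. We replace them by a condition at a single point.

**Lemma 4.** *Let $F(t,b,\xi,w)$ and the scalar function $G(t,b,\xi,w)$ be smooth. Let $w(t)$ and $\xi(t,b)$ be measurable, with $\xi$ Lipschitz in $t$ for almost every $b$. Suppose that $\partial_t\xi=F$ and $G=0$ on a set $E$ of positive planar measure. Then for every $K$ there are a point $(t_0,b_0)\in E$ and smooth functions $\tilde w(t)$, $\tilde\xi(t,b)$ near it such that*
$$\tilde w(t_0)=w(t_0),\qquad\partial_t\tilde\xi=F(t,b,\tilde\xi,\tilde w),$$
*and all partial derivatives of $G(t,b,\tilde\xi,\tilde w)$ of orders $0,\dots,K$ vanish at $(t_0,b_0)$.*

**Proof.** For $W=(w_1,\dots,w_K)$, solve the differential equation with the input $\tau\mapsto w+\sum_kw_k(\tau-t)^k$ and the value $\xi$ at time $t$. Let $Q(t,b,\xi,w,W)$ be the list of the time derivatives of $G$ of orders $0,\dots,K$ at time $t$. It is smooth, and is a polynomial of degree at most $K$ in $W$. Thus the functions
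$$P_{t,b}(W)=|Q(t,b,\xi(t,b),w(t),W)|^2$$
belong to a fixed space of polynomials, of some finite dimension $N$.

Apply Lemma 3 to $N$ cohorts with the common input $w$. For almost all $(b_1,\dots,b_N)$, and almost every $t$ with all $(t,b_j)\in E$, the polynomials $P_{t,b_j}$ have a common real zero. Having a common zero is a Borel condition on the coefficients. By Fubini's theorem there is a time $t_0$ whose section $E^{t_0}$ has positive measure, and for which this condition holds for almost every $N$-tuple from $E^{t_0}$.

Let $\mathcal W$ be the smallest linear space that contains $P_{t_0,b}$ for almost every $b\in E^{t_0}$. For each proper subspace of $\mathcal W$, a set of $b$ of positive measure has $P_{t_0,b}$ outside it. Choosing $b_1,b_2,\dots$ successively, we see that the $N$-tuples which span $\mathcal W$ have positive measure. Hence all elements of $\mathcal W$ vanish at one point $W$, and
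$$Q(t_0,b,\xi(t_0,b),w(t_0),W)=0\qquad\text{for a.e. }b\in E^{t_0}.$$

Apply Lemma 3 again, now with $b$ as time and as the only state, and with $\xi(t_0,\cdot)$ as the input. We obtain $b_0\in E^{t_0}$ and a smooth function $\tilde\xi(t_0,\cdot)$ for which the last expression is flat at $b_0$. Let $\tilde w$ be the polynomial input defined by $w(t_0)$ and $W$, and extend $\tilde\xi$ in $t$ by the differential equation. Q.E.D.

**Proof of Theorem 2.** Let $d=2\rho+2r+s$, and choose $K$ so that
$$\gamma:=\tfrac12(K+1)(K+2)-(d+m)(K+1)>2+n+r. \tag{20}$$
Let $\mathcal J$ be the finite-dimensional space of data whose entries are polynomials of degree at most $K$. For $X=(t,a,p,q)$, let $j_X\Phi\in\mathcal J$ be the list of Taylor polynomials of $\Phi$ at $X$, written in the increments of the variables. Let $\mathcal X$ be the compact set of $X$ with $(t,a)\in D$ and $|p|,|q|\le R$.

Suppose that an extremal with $|p|,|q|\le R$ is not regular. Since the $U_i$ are finite, there are fixed actions $u_1,\dots,u_m$, an index $i_0$ and an action $u'\ne u_{i_0}$ such that, on a set of positive measure,
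$$-\mathcal D\xi_i=A_i(t,a,\xi,w,u_i)\quad(1\le i\le m),\qquad A_{i_0}(t,a,\xi,w,u')=A_{i_0}(t,a,\xi,w,u_{i_0}). \tag{21}$$
Here $A_i$ is given by (19). By Lemma 4, smooth functions $\tilde\xi,\tilde w$ satisfy the differential equations in (21), and satisfy the last equation up to order $K$ at a point $(t_0,a_0)$ of this set. Since $\tilde w(t_0)=w(t_0)$, the corresponding point $X$ lies in $\mathcal X$.

Take as parameters the $(d+m)(K+1)$ Taylor coefficients of $\tilde w$ and $\tilde\xi(t_0,\cdot)$ of orders at most $K$. The differential equations recursively express all Taylor coefficients of $\tilde\xi$ of order at most $K$ as polynomials in these parameters and in $j_X\Phi$. The entry $L_{i_0}(\cdot,u')$ does not occur in these expressions.

Now consider the $(K+1)(K+2)/2$ Taylor coefficients of $L_{i_0}(\cdot,u')$ that involve differentiation in $t$ and $a$ only. The last equation of (21) expresses each of them as a polynomial in the parameters and the *other* coordinates of $j_X\Phi$. These polynomials do not depend on $X$ or $\Phi$. So $j_X\Phi$ lies in the image of a fixed polynomial map on a space of dimension $\dim\mathcal J-\gamma$.

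Let $\Sigma\subset\mathcal J$ be the closure of the union of these images over the finitely many choices in (21). Polynomial images and their closures are semialgebraic, and neither operation raises dimension [4, Chapter 2]. Thus $\Sigma$ is a finite union of smooth manifolds of codimension at least $\gamma$. We have shown that the conclusion of the theorem holds whenever
$$j_X\Phi\notin\Sigma\qquad\text{for all }X\in\mathcal X. \tag{22}$$

Condition (22) is open, because $\mathcal X$ is compact and $\Sigma$ is closed. To prove density, fix $\Phi$. For each $X$, the map $\theta\mapsto j_X(\Phi+\theta)$ is an affine isomorphism of $\mathcal J$ that depends smoothly on $X$. The $\theta$ for which $\Phi+\theta$ violates (22) therefore lie in a smooth image of $\mathbf R^{2+n+r}\times\Sigma$. By (20), this image is null in $\mathcal J$. Q.E.D.

### 6.2 Existence and nonseparable kernels

**Proof of Theorem 3.** Optimal relaxed controls exist by Lemma 2. If $\kappa$ has finite rank and $c\in\mathcal C_0$, all of them are ordinary by Proposition 1 and Theorem 1. This proves the last assertion.

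For the general case define
$$\mathcal V(\mu)=\inf_{\bar u}\ \sum_i\iint_D\int_{U_i}|u-\bar u_i(t,a)|^2\,d\mu_i(u)\,da\,dt.$$
The infimum is over bounded measurable functions $\bar u$, and the sum is over the groups for which $U_i$ is not a single point. As an infimum of continuous functionals, $\mathcal V$ is weak-* upper semicontinuous. The infimum is attained at the barycenters, so $\mathcal V(\mu)=0$ exactly when the control is ordinary.

By Lemma 2, for every $\varepsilon>0$ the set
$$\{(\kappa,c):\ \mathcal V(\mu)\ge\varepsilon\text{ for some }\mu\in\mathcal S(\kappa,c)\}$$
is closed in $\mathcal K\times\mathcal C$. It contains no pair with $\kappa$ of finite rank and $c$ in the corresponding $\mathcal C_0$. Such pairs are dense, because polynomials are dense in $C^\infty(D\times[0,\omega])$. Baire's theorem gives (i).

For (ii) we use a familiar concavity argument (compare [14]). For $\psi\in\mathcal C$ put
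$$\langle\psi,\mu\rangle=\sum_i\iint_D\int_{U_i}\psi_i\cdot u\,d\mu_i(u)\,da\,dt.$$
The function $\tau\mapsto\hat J(\kappa,c+\tau\psi)$ is concave. Each number $\langle\psi,\mu\rangle$ with $\mu\in\mathcal S(\kappa,c+\tau\psi)$ is a supergradient at $\tau$. So this number is independent of $\mu$ for all but countably many $\tau$. Consequently the set
$$\{(\kappa,c):\ \langle\psi,\mu-\mu'\rangle\ge\varepsilon\text{ for some }\mu,\mu'\in\mathcal S(\kappa,c)\},$$
which is closed by Lemma 2, is nowhere dense.

Remove these sets as well, for rational $\varepsilon>0$ and a countable dense family of $\psi$. For the remaining data, all optimal controls are ordinary and have the same products $y_iu_i$. The first coordinate determines $y_i$, and then $u_i$ is determined. Thus $\mathcal S(\kappa,c)$ consists of one element $\hat\mu$.

By the proof of Lemma 2, every minimizing sequence satisfies $\mu^N\to\hat\mu$. Testing with $|u-\hat u_i(t,a)|$ gives the convergence in (ii). Q.E.D.

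## 7 Some Applications and Counterexamples

**1. Vaccination.** Consider (1) with smooth nonnegative rates and bounded nonnegative initial data. Let all newborns be susceptible, with $S(t,0)=\int\beta(S+I+R)\,da$. For every nonnegative kernel the densities remain nonnegative, and their sum solves a linear renewal equation that involves neither $u$ nor $\kappa$. Hence (S3) holds uniformly.

Let $u\in[0,\bar u]$, and let the cost consist of a smooth cost per individual in each group and a smooth cost per dose. Condition C holds. For a generic positive smooth kernel and generic costs, Theorem 3 and Corollary 1 give a unique optimal programme. Wherever $S>0$, it takes only the values $0$ and $\bar u$, up to a null set. This includes the times at which the supply constraint is active. For a nonnegative kernel of finite rank, one generic set of costs gives the bang-bang property for all supplies $B$ and all initial states.

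**2. Vintage capital with indivisible investment.** In the capital accumulation model of [10], take $y_1\equiv1$ and let $y_2$ be the capital stock. Let $q^1$ be the output and $q^2$ the total purchase of old machines. Suppose that the coefficients are smooth and $V$ is a compact interval. Replace the convex investment technology by
$$U_1=\{0\}\cup[u_{\min},u_{\max}],\qquad u_{\min}>0,$$
with any cost that is smooth on each of the two components. This allows fixed costs and quantity discounts. Condition C holds for an arbitrary smooth revenue function. An optimal investment plan therefore exists for generic acquisition prices $c_1(t,a)$.

**3. Persistent singular regimes outside the class.** Consider the scalar problem
$$\text{minimize}\int_0^1\Big(\frac{x^2}{2}+\gamma u\Big)d\tau,\qquad \dot x=u,\quad x(0)=0,\quad |u|\le1, \tag{23}$$
where $|\gamma|\le10^{-3}$ and $|\ddot\gamma|\le1/2$. We claim that no optimal control satisfies $|u|=1$ almost everywhere.

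The switching function $\sigma=\gamma+\int_\tau^1x$ satisfies $\ddot\sigma=\ddot\gamma-u$, and $u=-\operatorname{sign}\sigma$ where $\sigma\ne0$. If $|u|=1$ almost everywhere, then $\ddot\sigma\ne0$, and hence $\sigma\ne0$, almost everywhere. Thus $\ddot\sigma\operatorname{sign}\sigma\ge1/2$. It follows that $|\sigma|-\tau^2/4$ is convex, and so $\max|\sigma|\ge1/16$. However, comparison with $u=0$ gives $\int x^2\le2\cdot10^{-3}$, whence $\max|\sigma|<0.046$. This contradiction proves the claim.

Controls with values $\pm1$ approximate the optimal value of (23), so no optimum exists among them. This has three consequences, for $U_1=\{-1,1\}$ and all $c$ in a $C^2$ neighbourhood of zero.

- *Age-independent control.* With $u=u(t)$, problem (2) is (23) with $\gamma(t)=\int c(t,a)\,da$. It has no solution.
- *Local nonlinearity.* Let $T=2$, $\omega=1$, $\mathcal Dy=u$ with zero side conditions, and minimize $\iint(y^2/2+cu)$. The problem splits into cohorts, and each cohort $b\in[0,1]$ faces (23). There is no solution.
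- *Hierarchical kernel.* Let $\omega=1$, $y\equiv1$, $p(t,a)=\int_0^au(t,a')\,da'$, and minimize $\iint(p^2/2+cu)$. For each $t$ this is (23), so the optimal relaxed control is not ordinary. Theorem 1 therefore does not extend to the indicator kernels mentioned in [10].

**4. The exceptional costs cannot be ignored.** Let $T=1$, $\omega=2$, $y_1\equiv1$ and $U_1=\{0,1\}$. Let $\mathcal Dy_2=u$ with zero side conditions, and put
$$q(t)=\int_0^2e^{t(t-a)}y_2(t,a)\,da.$$
Take a closed nowhere dense set $F\subset[0,1]$ of positive measure, and let
$$\Omega=\{(t,a):\ t\in F,\ t\le a\le t+1\}.$$
Choose a smooth $c\ge0$ whose zero set is $\Omega$. Let $y_2^*$ and $q^*$ correspond to the relaxed control with mean $u^*=\frac12\mathbf 1_\Omega$, and minimize
$$J=\int_0^1(q-q^*)^2\,dt+\iint_Dc\,u\,da\,dt.$$
All standing suppositions and Condition C hold. The infimum over ordinary controls is zero, since such controls approximate $u^*$ weak-*.

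Suppose that $J=0$. Then $u=0$ outside $\Omega$ and $q=q^*$. Put $Y(t,b)=(y_2-y_2^*)(t,t-b)$. On each open interval disjoint from $F$, the function $Y$ is independent of $t$, and
$$\int_{-1}^0e^{tb}\,Y\,db=0.$$
By analyticity and uniqueness of the Laplace transform, $Y=0$ on every such interval. Their union is dense and $Y$ is Lipschitz in $t$, so $Y\equiv0$. Hence $u=u^*$, which is not an ordinary control. Thus existence can fail for smooth data, and the genericity in Theorem 3 cannot be dropped.

## References

[1] S. Aniţa. *Analysis and Control of Age-Dependent Population Dynamics.* Kluwer, Dordrecht, 2000.

[2] B. Azmi and N. Schlosser. Optimal control of general nonlocal epidemic models with age and space structure. arXiv:2503.01466, 2025.

[3] V. Barbu and M. Iannelli. Optimal control of population dynamics. *J. Optim. Theory Appl.* 102 (1999), 1–14.

[4] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry.* Springer, Berlin, 1998.

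[5] J.F. Bonnans and J. Gianatti. Optimal control of state constrained age-structured problems. *SIAM J. Control Optim.* 58 (2020), 2206–2235.

[6] B. Bonnard and I. Kupka. Generic properties of singular trajectories. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 14 (1997), 167–186.

[7] M. Brokate. Pontryagin's principle for control problems in age-dependent population dynamics. *J. Math. Biol.* 23 (1985), 75–101.

[8] Y. Chitour, F. Jean and E. Trélat. Singular trajectories of control-affine systems. *SIAM J. Control Optim.* 47 (2008), 1078–1095.

[9] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47 (1974), 324–353.

[10] G. Feichtinger, G. Tragler and V.M. Veliov. Optimality conditions for age-structured control systems. *J. Math. Anal. Appl.* 288 (2003), 47–68.

[11] V. Guillemin and A. Pollack. *Differential Topology.* Prentice-Hall, Englewood Cliffs, 1974.

[12] J.C. Harsanyi. Games with randomly disturbed payoffs: a new rationale for mixed-strategy equilibrium points. *Internat. J. Game Theory* 2 (1973), 1–23.

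[13] N. Hritonenko and Yu. Yatsenko. The structure of optimal time- and age-dependent harvesting in the Lotka–McKendrik population model. *Math. Biosci.* 208 (2007), 48–62.

[14] R. Mañé. Generic properties and problems of minimizing measures of Lagrangian systems. *Nonlinearity* 9 (1996), 273–310.

[15] J. Müller. Optimal vaccination patterns in age-structured populations. *SIAM J. Appl. Math.* 59 (1999), 222–241.

[16] L.F. Murphy and S.J. Smith. Optimal harvesting of an age-structured population. *J. Math. Biol.* 29 (1990), 77–90.

[17] L.W. Neustadt. The existence of optimal controls in the absence of convexity conditions. *J. Math. Anal. Appl.* 7 (1963), 110–117.

[18] N.P. Osmolovskii and V.M. Veliov. Optimal control of age-structured systems with mixed state-control constraints. *J. Math. Anal. Appl.* 455 (2017), 396–421.

[19] H.J. Sussmann. A weak regularity theorem for real analytic optimal control problems. *Rev. Mat. Iberoamericana* 2 (1986), 307–317.

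[20] J. Yu, L.S. Wang and Y. Liang. Age-structured harvesting models: a structural comparison of rate-control and effort-control optimality systems. arXiv:2603.09767, 2026.
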